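# On the Exponential Convergence of Mirror Descent: Short Proofs Using Scalar Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent (MD) extends gradient descent (GD) to non-Euclidean geometries. Sun, Fazlyab and Shahrampour showed that distributed MD converges exponentially whenever two $5\times5$ linear matrix inequalities (LMIs) are feasible. We give a simpler proof with the same hypotheses, norm and rate. In an eigenbasis of the network, each LMI bounds one step of one scalar coordinate, and the theorem is the sum of these bounds. No network-sized LMI or dimension-reduction lemma is needed. We also derive their centralized theorem by evaluating its LMI at two points, which gives a sharper rate. As a complement, we show that the distributed LMIs are infeasible for large condition numbers, and we prove an explicit rate that remains valid there.

## I. Introduction

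Many tasks in control and learning require a network of agents to agree on a good decision. Agent $i\in\{1,\dots,n\}$ knows only its own cost $f_i:\mathbb R^d\to\mathbb R$ and talks only to its neighbors, while the common problem is

$$\min_{x\in\mathbb R^d}\Big\{f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x)\Big\}.\tag{1}$$

MD [2] takes gradient steps in a dual variable, whose choice adapts the method to the geometry of the problem. Sun, Fazlyab and Shahrampour [1] studied a distributed version that averages the dual variables and adds an integrator. Their main theorem [1, Theorem 8] turns any solution of two small LMIs into an exponential rate. Its proof rewrites the algorithm as a constrained state-space system and derives an LMI of order $5nd$. It then reduces this LMI to the two small ones through a lemma on Kronecker products.

In this paper, we apply the small LMIs directly to the coordinates of the iterates (Theorem 5). The only tools are the spectral theorem and one textbook inequality for gradients, which we also prove. We treat the centralized counterpart [1, Theorem 2] and its closed-form rate as well (Theorem 3 and Corollary 4). The proof of Theorem 5 is independent of these results and of the complements in Section IV-C. We do not revisit the $O(1/k)$ bounds of [1].

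### A. Related Literature

*1) Distributed Optimization:* Exponential rates for Euclidean methods were obtained by Shi et al. [3] and by Qu and Li [4]. For distributed MD, Sun and Shahrampour [5] proved local exponential convergence in continuous time. Liu et al. [6] obtained an exponential rate for a dual averaging method, and Qiu et al. [7] analyzed dual mixing for nonconvex costs. Both algorithms differ from the one in [1]. Our Proposition 7 combines the three-error comparison technique of [4] with the idea of following the averaged dual variable, used by Duchi et al. [8].

*2) Quadratic Constraints:* Lessard et al. [9] developed the analysis of algorithms through quadratic constraints (QCs). The closest arguments to ours are those of [1] and of Sundararajan et al. [10], [11] for distributed gradient methods. They obtain LMIs of fixed size by treating the network as an uncertain block with its own QC and separating consensus from disagreement. We diagonalize the network instead. This device is classical in multi-agent control [12], as is checking an LMI only at extreme eigenvalues [13]. Our observation is that it removes the intermediate constructions from the proof in [1].

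For centralized MD, rates of the same order as our Corollary 4 follow from Lu et al. [14]. Li et al. [15], [16] compute sharper ones numerically.

## II. Preliminaries

### A. Notations

We write $\mathbf 1_n$ for the all-ones vector, $\mathbb S^m$ for the symmetric $m\times m$ matrices, and $\|\cdot\|$ for the Euclidean or spectral norm. For $P\in\mathbb S^2$ and vectors $a,b$ of the same dimension, possibly scalars, let

$$P[a,b]\triangleq P_{11}\|a\|^2+2P_{12}\langle a,b\rangle+P_{22}\|b\|^2 .$$

The Bregman divergence of a differentiable function $g$ is $\mathcal D_g(a,b)\triangleq g(a)-g(b)-\langle\nabla g(b),a-b\rangle$.

**Definition 1.** A differentiable function $g$ is $\mu_g$-strongly convex and $L_g$-smooth, where $0<\mu_g\le L_g$, if for all $a,b$,
$$\tfrac{\mu_g}2\|a-b\|^2\le\mathcal D_g(a,b)\le\tfrac{L_g}2\|a-b\|^2 .$$

For such a function, set $\kappa_g\triangleq L_g/\mu_g$ and

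$$q_g(x,u)\triangleq\frac{\langle u-\mu_gx,\;L_gx-u\rangle}{\mu_g+L_g}=\langle x,u\rangle-\frac{\mu_gL_g\|x\|^2+\|u\|^2}{\mu_g+L_g}.$$

**Proposition 1.** *Let $g$ be as in Definition 1, $x=a-b$ and $u=\nabla g(a)-\nabla g(b)$. Then $q_g(x,u)\ge0$. Equivalently,*

$$\Big\|u-\tfrac{L_g+\mu_g}2x\Big\|\le\tfrac{L_g-\mu_g}2\|x\|.\tag{2}$$

This is standard [17, Theorem 2.1.12]. Appendix A gives a short proof.

### B. Centralized Mirror Descent Algorithm

**Assumption 1.** The function $\phi:\mathbb R^d\to\mathbb R$ satisfies Definition 1 with constants $\mu_\phi$ and $L_\phi$.

Its convex conjugate $\phi^\star$ is then $L_\phi^{-1}$-strongly convex and $\mu_\phi^{-1}$-smooth, and $\nabla\phi^\star=(\nabla\phi)^{-1}$ [18, Propositions 11.3 and 12.60]. MD with step-size $\eta>0$ is

$$z^{(k+1)}=z^{(k)}-\eta\nabla f(x^{(k)}),\qquad x^{(k)}=\nabla\phi^\star(z^{(k)}).\tag{3}$$

Let $x_\star$ minimize $f$, and put $z_\star\triangleq\nabla\phi(x_\star)$ and $h\triangleq\mathcal D_{\phi^\star}(\cdot,z_\star)$. The function $h$ is $\mu_\phi^{-1}$-smooth, with $\nabla h=\nabla\phi^\star-x_\star$. Fenchel's equality gives $h(\zeta)=\mathcal D_\phi(x_\star,\nabla\phi^\star(\zeta))$, so

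$$\tfrac{\mu_\phi}2\|\nabla h\|^2\le h\le\tfrac{L_\phi}2\|\nabla h\|^2.\tag{4}$$

## III. Convergence Analysis of Centralized Mirror Descent

Throughout this section, Assumption 1 holds and $f$ is $\mu_f$-strongly convex and $L_f$-smooth. We compare one MD step with one GD step of size $\alpha\triangleq\eta/\mu_\phi$, whose contraction factor is

$$\gamma\triangleq\max_{t\in\{\mu_f,L_f\}}|1-\alpha t|=\Big|1-\alpha\tfrac{L_f+\mu_f}2\Big|+\alpha\tfrac{L_f-\mu_f}2 .$$

**Lemma 2.** *If $\gamma\le1$, then $h(z^{(k+1)})\le\big(1-\frac{1-\gamma^2}{\kappa_\phi}\big)h(z^{(k)})$.*

*Proof.* Let $x=x^{(k)}-x_\star=\nabla h(z^{(k)})$ and $u=\nabla f(x^{(k)})$. By (2) and the triangle inequality, $\|x-\alpha u\|\le\gamma\|x\|$. Smoothness of $h$ and (4) now give

$$
\begin{aligned}
h(z^{(k+1)})-h(z^{(k)})&\le-\eta\langle x,u\rangle+\tfrac{\eta^2}{2\mu_\phi}\|u\|^2\\
&=\tfrac{\mu_\phi}2\big(\|x-\alpha u\|^2-\|x\|^2\big)\le-\tfrac{1-\gamma^2}{\kappa_\phi}\,h(z^{(k)}).\qquad\blacksquare
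\end{aligned}
$$

The blocks of the centralized LMI in [1] are multiples of $I_d$, so that LMI is equivalent to the scalar inequality (5) below.

**Theorem 3** ([1, Theorem 2]). *Suppose that $\rho\in(0,1)$, $\eta>0$ and $\sigma_f,\sigma_\phi\ge0$ satisfy*

$$\tfrac{1-\rho}{2\mu_\phi}z^2-\eta xu+\tfrac{\eta^2}{2\mu_\phi}u^2+\sigma_fq_f(x,u)+\sigma_\phi q_\phi(x,z)\le0\tag{5}$$

*for all real $z,x,u$. Then the iterates of (3) obey*

$$\|x^{(k)}-x_\star\|^2\le\frac{2\mathcal D_{\phi^\star}(z^{(0)},z_\star)}{\mu_\phi}\,\rho^k.\tag{6}$$

*Proof.* At $(z,x,u)=(L_\phi,1,\mu_f)$ and $(L_\phi,1,L_f)$, both $q_f$ and $q_\phi$ vanish. These two instances of (5) say that

$$(1-\rho)\kappa_\phi^2\le1-\gamma^2.\tag{7}$$

Thus Lemma 2 applies, with a factor of at most $\rho$. Iterate it and use (4). ∎

**Corollary 4.** *Let $\theta\triangleq4\mu_fL_f/(\mu_f+L_f)^2$. For $\eta=2\mu_\phi/(\mu_f+L_f)$, the bound (6) holds with $\rho=1-\theta/\kappa_\phi$. If $\kappa_\phi>1$, the smallest rate that (5) can certify is $1-\theta/\kappa_\phi^2$, the value in [1, Proposition 4].*

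*Proof.* This $\eta$ minimizes $\gamma$ and gives $1-\gamma^2=\theta$. Lemma 2 proves the first claim, and (7) shows that (5) forces $\rho\ge1-\theta/\kappa_\phi^2$. To attain this value, take the multipliers of [1], namely $\sigma_f=\eta$ and $\sigma_\phi=\theta\frac{\kappa_\phi+1}{\kappa_\phi(\kappa_\phi-1)}$. The terms in $u$ cancel, and the left side of (5) becomes

$$\tfrac{\theta\mu_\phi}{2L_\phi^2}(z^2-L_\phi^2x^2)+\sigma_\phi q_\phi(x,z)=-\tfrac{\sigma_\phi}{2L_\phi}(z-L_\phi x)^2\le0.\qquad\blacksquare$$

## IV. Convergence Analysis of Distributed Mirror Descent

**Assumption 2.** The agents communicate over a connected undirected graph with Laplacian $\mathcal L$.

### A. Distributed Mirror Descent Algorithm

Given step-sizes $\eta_1$ and $\eta_2$, let $W\triangleq I_n-\eta_2\mathcal L$, $\mathbf W\triangleq W\otimes I_d$ and $\lambda\triangleq\|W-\frac1n\mathbf 1_n\mathbf 1_n^\top\|$. Agent $i$ computes $x_i^{(k)}=\nabla\phi^\star(z_i^{(k)})$ and $u_i^{(k)}=\nabla f_i(x_i^{(k)})$. With the local vectors stacked in $\mathbb R^{nd}$, the algorithm of [1] is

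$$
\begin{aligned}
z^{(k+1)}&=\mathbf Wz^{(k)}-\eta_1(u^{(k)}+y^{(k)}),\\
y^{(k+1)}&=y^{(k)}+z^{(k)}-\mathbf Wz^{(k)}.
\end{aligned}\tag{8}
$$

Its state is $\xi^{(k)}\triangleq(z^{(k)},y^{(k)})$. The values $x_i^\star=x_\star$, $z_i^\star=z_\star$, $u_i^\star=\nabla f_i(x_\star)$ and $y^\star=-u^\star$ define a fixed point $\xi^\star$.

We call the vectors $\mathbf 1_n\otimes a$ *consensus vectors*. The symmetric matrix $\mathbf W$ fixes them and has norm $\lambda$ on their orthogonal complement. The vector $u^\star$ lies in this complement, because $\sum_i\nabla f_i(x_\star)=0$.

### B. Exponential Convergence of Distributed Mirror Descent

We now come to the main theorem.

**Theorem 5** ([1, Theorem 8]). *Suppose that Assumptions 1 and 2 hold and that every $f_i$ is $\mu_f$-strongly convex and $L_f$-smooth. Set*

$$A_1=\begin{bmatrix}0&-\eta_1\\1&1\end{bmatrix},\quad A_2=\begin{bmatrix}1&-\eta_1\\0&1\end{bmatrix},\quad B_1=B_2=\begin{bmatrix}0&-\eta_1&1\\0&0&-1\end{bmatrix}.$$

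*For $e=(z,y,x,u,v)\in\mathbb R^5$, define $H_1,H_2\in\mathbb R^{2\times5}$ by $H_1e=0$ and $H_2e=(y,v)$, and define $M_f,M_\phi,M_\lambda\in\mathbb S^5$ by*

$$e^\top M_fe=q_f(x,u),\qquad e^\top M_\phi e=q_\phi(x,z),\qquad e^\top M_\lambda e=\lambda^2z^2-v^2 .$$

*Suppose that $\rho\in(0,1)$, $\eta_1,\sigma_f,\sigma_\phi,\sigma_\lambda\ge0$ and $P,\Sigma_{eq}\in\mathbb S^2$ with $P\succ0$ satisfy, for $i=1,2$,*

$$\begin{bmatrix}A_i^\top PA_i-\rho P&A_i^\top PB_i\\B_i^\top PA_i&B_i^\top PB_i\end{bmatrix}+\sigma_fM_f+\sigma_\lambda M_\lambda+\sigma_\phi M_\phi+H_i^\top\Sigma_{eq}H_i\preceq0.\tag{9}$$

*Then the iterates of (8) with $y^{(0)}=0$ obey*

$$\|\xi^{(k)}-\xi^\star\|^2_{P\otimes I_{nd}}\le\rho^k\,\|\xi^{(0)}-\xi^\star\|^2_{P\otimes I_{nd}}.$$

*Proof.* Write $z,y,x,u$ for the deviations from the fixed point at iteration $k$, and $z^+,y^+$ for those at iteration $k+1$. Choose an orthonormal eigenbasis of $\mathbf W$ whose first $d$ vectors span the consensus vectors. Denote its eigenvalues by $w_j$, and mark coordinates in this basis with hats. Then (8) reads

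$$\hat z_j^+=w_j\hat z_j-\eta_1(\hat u_j+\hat y_j),\qquad\hat y_j^+=\hat y_j+\hat z_j-w_j\hat z_j .$$

Evaluate the quadratic form in (9) at $e=(\hat z_j,\hat y_j,\hat x_j,\hat u_j,v)$, choosing $i$ and $v$ as follows.

- If $j>d$, then $|w_j|\le\lambda$. Take $i=1$ and $v=w_j\hat z_j$.
- If $j\le d$, then $w_j=1$, so $\hat y_j$ does not change with $k$. It is zero, since $y^{(0)}-y^\star=u^\star$ is orthogonal to the consensus vectors. Take $i=2$ and $v=0$.

In both cases $[A_i\ B_i]e=(\hat z_j^+,\hat y_j^+)$, $H_ie=0$ and $v^2\le\lambda^2\hat z_j^2$. Hence

$$P[\hat z_j^+,\hat y_j^+]+\sigma_fq_f(\hat x_j,\hat u_j)+\sigma_\phi q_\phi(\hat x_j,\hat z_j)\le\rho P[\hat z_j,\hat y_j].\tag{10}$$

Sum over $j$. The basis is orthonormal, so products of coordinates add up to inner products:

$$P[z^+,y^+]+\sigma_fq_f(x,u)+\sigma_\phi q_\phi(x,z)\le\rho P[z,y].$$

Both $q_f(x,u)$ and $q_\phi(x,z)$ are sums over the agents of terms that are nonnegative by Proposition 1. Thus $P[z^+,y^+]\le\rho P[z,y]$, and $P[z,y]$ is the squared norm in the statement. ∎

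The nonlinear maps couple the eigen-coordinates, so the terms $q_f$ and $q_\phi$ in (10) may be negative. This does no harm, because only their sums matter and the sums do not depend on the basis.

The last step, discarding the two gradient QCs, is the same as in [1], [9]. The simplification lies in what precedes it. The constrained state-space model, the LMI of order $5nd$, its Kronecker decomposition and the splitting lemma [10, Lemma 6] are all gone. The network QC, used in [11] as well as [1], is replaced by the scalar bound $|w_j|\le\lambda$. We do rely on the symmetry of $W$, which the theorem assumes.

**Remark 1** (Fewer decision variables). The proof uses only the scalar inequality

$$P[wz-\eta_1(u+y),\;y+(1-w)z]+\sigma_fq_f(x,u)+\sigma_\phi q_\phi(x,z)\le\rho P[z,y].$$

It is needed for $w=w_j$ with $j>d$, and for $w=1$ with $y=0$. The left side is convex in $w$, so among the $w_j$ with $j>d$ it suffices to check the smallest and the largest. The conclusion of Theorem 5 therefore follows from two $4\times4$ LMIs and one $3\times3$ LMI. These are implied by (9) and contain neither $\sigma_\lambda$ nor $\Sigma_{eq}$.

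### C. Evaluating the Scope of the Result

In [1], the feasibility of (9) is examined numerically. We add two analytical facts.

*1) Impact of the Condition Numbers:* Let $\delta_g\triangleq(\kappa_g-1)/(\kappa_g+1)$.

**Proposition 6.** *If $\delta_f^2+\delta_\phi^2\ge1$, no parameters satisfy the hypotheses of Theorem 5.*

*Proof.* Apply (9) with $i=2$ and $y=v=0$ to both coordinates of vectors $z,x,u\in\mathbb R^2$, and add. This gives $\|z-\eta_1u\|^2\le\rho\|z\|^2$ whenever $q_f(x,u)\ge0$ and $q_\phi(x,z)\ge0$.

Fix $x\ne0$. By (2), the admissible $u$ form a disc that avoids the origin and reaches every angle up to $\arcsin\delta_f$ on either side of $x$. The same holds for $z$, with $\arcsin\delta_\phi$. The two angles add up to at least $\pi/2$, so we may choose $u\perp z$. This forces $\rho\ge1$. ∎

For $\kappa_f=\kappa_\phi$, the condition is $\kappa_f\kappa_\phi\ge17+12\sqrt2\approx33.97$. This matches the threshold of $34$ observed numerically in [15] for sector constraints on continuous-time centralized MD.

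*2) A Rate Without LMIs:* The algorithm still converges exponentially in this regime.

**Proposition 7.** *Let $\phi$, the $f_i$ and the graph be as in Theorem 5, and let $\lambda<1$. Put $\ell\triangleq L_f/\mu_\phi$, $m\triangleq\mu_f/L_\phi$ and $\kappa\triangleq\ell/m$. If $y^{(0)}=0$ and*

$$0<\eta_1\le\frac{1-\lambda}{6\kappa(1+5\ell)},$$

*then, for a constant $C$ depending only on $\mu_f,L_f,\mu_\phi,L_\phi$,*

$$\|\xi^{(k)}-\xi^\star\|\le C\Big(1-\frac{\eta_1}4\min\{m,2\}\Big)^k\|\xi^{(0)}-\xi^\star\|.$$

The proof is in Appendix B. Its constants are not optimized, and Theorem 5 may give a much better rate when (9) is feasible.

## V. Conclusion

The distributed theorem of [1] follows by evaluating its LMIs on each eigen-coordinate and summing. The centralized theorem follows from a comparison with GD and two evaluations of its LMI. For small step-sizes, distributed MD has an explicit exponential rate for all condition numbers. We have not determined its exact worst-case rate.

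## Appendix

### A. Proof of Proposition 1

Let $\psi=g-\frac{L_g+\mu_g}4\|\cdot\|^2$ and $r=\frac{L_g-\mu_g}2$, so that $|\mathcal D_\psi(p,p')|\le\frac r2\|p-p'\|^2$. Take any $s$ with $\|s\|=\|x\|$, and put $p_\pm=(a+b\pm s)/2$. Then

$$
\begin{aligned}
\langle\nabla\psi(a)-\nabla\psi(b),s\rangle&=\mathcal D_\psi(p_+,b)-\mathcal D_\psi(p_+,a)-\mathcal D_\psi(p_-,b)+\mathcal D_\psi(p_-,a)\\
&\le\tfrac r4\big(\|x+s\|^2+\|x-s\|^2\big)=r\|x\|^2 .
\end{aligned}
$$

Maximizing over $s$ gives (2). Squaring and expanding shows that (2) is equivalent to $q_g(x,u)\ge0$. ∎

### B. Proof of Proposition 7

Write $\eta=\eta_1$ and $K=1+5\ell$, and note that $\eta\le\min\{1/\ell,\,1-\lambda\}$. We use deviations from the fixed point, as in the proof of Theorem 5. For a stacked vector $p$, let

$$\bar p=\tfrac1n\textstyle\sum_ip_i,\qquad p_\perp=p-\mathbf 1_n\otimes\bar p,\qquad |p|=\|p\|/\sqrt n .$$

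As shown in that proof, $\bar y=0$.

For $\zeta\in\mathbb R^d$, define $N(\zeta)=\sqrt{2\mu_\phi h(z_\star+\zeta)}$. Strong convexity and smoothness of $\phi^\star$ give $\kappa_\phi^{-1/2}\|\zeta\|\le N(\zeta)\le\|\zeta\|$. By (4), $\mu_\phi\|\nabla h(z_\star+\zeta)\|\le N(\zeta)$, and therefore

$$N(\zeta+\omega)^2\le N(\zeta)^2+2\mu_\phi\langle\nabla h(z_\star+\zeta),\omega\rangle+\|\omega\|^2\le\big(N(\zeta)+\|\omega\|\big)^2.\tag{11}$$

We follow the three errors

$$a=N(\bar z),\qquad b=|z_\perp|,\qquad c=|z_\perp+y| .$$

By (2), $\nabla\phi^\star$ is $\mu_\phi^{-1}$-Lipschitz and each $\nabla f_i$ is $L_f$-Lipschitz. Comparing every $x_i^{(k)}$ with $\nabla\phi^\star(z_\star+\bar z)$ gives

$$|u|\le\ell(a+b),\qquad\big\|\bar u-\nabla f(\nabla\phi^\star(z_\star+\bar z))\big\|\le\ell b .$$

From (8),

$$
\begin{aligned}
\bar z^+&=\bar z-\eta\bar u,\\
z_\perp^+&=\mathbf Wz_\perp-\eta(u_\perp+y),\\
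z_\perp^++y^+&=(1-\eta)(z_\perp+y)+\eta(z_\perp-u_\perp).
\end{aligned}
$$

The first line is a centralized MD step, up to an error of norm at most $\eta\ell b$. Since $\eta\le1/\ell$, we have $\gamma=1-\eta\mu_f/\mu_\phi\in[0,1)$, so the factor in Lemma 2 is at most $1-\eta m$. Using (11) and $|y|\le b+c$, we obtain

$$
\begin{aligned}
a^+&\le(1-\eta m/2)\,a+\eta\ell b,\\
b^+&\le\lambda b+\eta(|u|+b+c),\\
c^+&\le(1-\eta)c+\eta(|u|+b).
\end{aligned}
$$

Let $E=\max\{a,\,4\kappa b,\,2c/K\}$. Since $\kappa\ge1$, we have $b\le E/4$, and hence $|u|+b\le KE/4$. The three inequalities give

$$
\begin{aligned}
a^+&\le(1-\eta m/4)E,\\
4\kappa b^+&\le(\lambda+3\eta\kappa K)E\le\tfrac{1+\lambda}2E\le(1-\eta/2)E,\\
2c^+/K&\le(1-\eta/2)E .
\end{aligned}
$$

Thus $E^+\le(1-\frac\eta4\min\{m,2\})E$. Finally, $E$ is bounded above and below by positive multiples of $|z|+|y|$, with constants depending only on $\mu_f,L_f,\mu_\phi,L_\phi$. This proves the claim. ∎
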